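\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\nin}{\noindent}
\newcommand{\top}{\stackrel{p}{\rightarrow}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Local Power Theorem\\[4pt]
for the GCov Portmanteau Test}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
\begin{minipage}{13cm}
\small
\begin{center}Abstract\end{center}
Jasiak and Manafi Neyazi (2023) state that the Generalized Covariance (GCov)
specification test statistic is asymptotically non-central $\chi^2$ under local
alternatives. We give a short proof from the ergodic theorem, the central limit
theorem for a single $H$-dependent sequence, and two inequalities. The objective
function is never differentiated, and no rate of convergence of the estimator is
needed. The printed statement is false without two repairs, as we show by
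counterexamples. The projection has to be taken over all lags jointly, and the
alternatives have to approach the null process in a sense that we make explicit.
The near epoch dependence and Lindeberg conditions of the original are then
unnecessary.
\end{minipage}
\end{center}

\section{Introduction}

A dynamic model with independent and identically distributed (i.i.d.) errors can
be checked by looking for serial correlation in transformations of its residuals.
The GCov test of Gourieroux and Jasiak (2023) does so for $K$ transformations and
$H$ lags at once. Its statistic is the minimum of a portmanteau criterion over the
parameter $\theta$, and its null limit is $\chi^2(K^2H-\dim\theta)$. The main
theorem of Jasiak and Manafi Neyazi (2023), henceforth JMN, is their
Proposition~2. It gives a quadratic expansion of the statistic under local
alternatives, and a non-central $\chi^2$ limit.

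The proof in JMN has three layers. A uniform law of large numbers (LLN) is drawn
from the theory of near epoch dependent arrays and mixingales. A central limit
theorem (CLT) is drawn from the theory of martingale arrays. These are inserted
into the calculation of Gourieroux and Jasiak (2023), which differentiates the
criterion and its weights, computes the Hessian, expands the estimator, expands
the criterion to second order, and checks an idempotence identity. The recent
account in Jasiak and Manafi Neyazi (2026) also starts from the first-order
conditions.

This paper replaces each layer by an argument of a few lines. The LLN follows by
cutting the sample into blocks of fixed length. The CLT is applied at the drifting
true parameter, where the residuals are the errors themselves, so that no
triangular array appears. The minimum of the criterion is bounded below by an
orthogonal projection and above by its value at one trial point, and the two
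bounds agree.

Several ingredients are classical. Box and Pierce (1970) described residual
autocorrelations as a projection of error autocorrelations, and Newey (1985)
derived the local power of tests of moment conditions. The view of a minimized
criterion as a distance to a tangent space is due to Chernoff (1954), Pollard
(1980) and Shapiro (1986) [see Alegre and Escanciano (2023) for a recent
application to local power]. Closest to our last step are Pakes and Pollard
(1989), from whom we take the trial point. They assume a CLT and a stochastic
equicontinuity condition, establish the rate $\sqrt T$, and then localize. Here
the probabilistic inputs are proved, and the rate and localization are bypassed by
projecting with the sample Jacobian. The eigenvalue bound that we use for
consistency appears, for the continuously updated estimator of a linear model, in
Chow and Kasahara (2026). Blocking is a standard subadditivity device.

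We prove the theorem for general $K$, $H$, $\dim\theta$ and local direction, and
for causal and noncausal models alike. Our statement differs from the printed one
in two respects, because the printed one is false. We correct the matrix of the
quadratic form when $H>1$, and we replace the dependence conditions of JMN by
Assumption~2 below. Section~4.3 gives the details. The bootstrap and the growing
sets of transformations studied in JMN are separate topics and are not considered.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $vec$ stacks
columns, $\otimes$ is the Kronecker product, and $Id$ is an identity matrix. For
$A$ of full column rank, $P(A)=Id-A(A'A)^{-1}A'$ is the orthogonal projector that
annihilates the columns of $A$.

Section~2 sets out the model and the assumptions. Section~3 treats the sample
autocovariances, and Section~4 the test statistic. Section~5 offers closing
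remarks. The Appendix contains two counterexamples, which play no part in the
proof.

\section{GCov Test under Local Alternatives}

\subsection{The Model and the Test Statistic}

The null model is $g(\tilde Y_t;\theta)=u_t$, where
$\tilde Y_t=(Y_t,\ldots,Y_{t-p})$ and the $u_t$ are i.i.d.\ with density $f_0$.
The errors need not be independent of past observations. The model is nested in a
larger one, $g^*(\tilde Y_t;\tau)=u_t$, with parameter
$\tau=(\theta,\gamma)\in\Theta\times C$ and
$g^*(\cdot\,;\theta,0)=g(\cdot\,;\theta)$. We allow $\gamma$ to be a vector. Put
$$\tau_0=(\theta_0,0),\qquad \tau_T=\tau_0+(\mu,\nu)/\sqrt T .$$
The sample of size $T$ comes from a process $(Y_{T,t})_{t\in\mathbb Z}$ such that
\begin{equation}\label{model}
g^*(\tilde Y_{T,t};\tau_T)=u_t .
\end{equation}
The index $T=0$ is reserved for the null process.

Given a vector $a$ of $K$ transformations, let
$v_{T,t}(\tau)=a[g^*(\tilde Y_{T,t};\tau)]$, with sample mean $\bar v_T(\tau)$.
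The sample autocovariances are\footnote{Other treatments of the end terms change
$\hat\Gamma_T(h;\cdot)$ by $O_p(1/T)$ in the norm of Section~2.2, which affects
nothing below.}
\begin{equation}\label{acov}
\hat\Gamma_T(h;\tau)=\frac1T\sum_{t=1}^T v_{T,t}(\tau)v_{T,t-h}(\tau)'
-\bar v_T(\tau)\bar v_T(\tau)' ,
\end{equation}
and the theoretical ones are
$\Gamma_T(h;\tau)=Cov[v_{T,t}(\tau),v_{T,t-h}(\tau)]$. Stacking their $vec$'s over
$h=1,\ldots,H$ gives vectors $\hat c_T(\tau)$ and $c_T(\tau)$ of dimension $K^2H$.
An argument $\theta$ stands for $(\theta,0)$.

With
$\hat V_T(\theta)=Id_H\otimes\hat\Gamma_T(0;\theta)\otimes\hat\Gamma_T(0;\theta)$,
the GCov criterion is
\begin{equation}\label{crit}
L_T(\theta)=\sum_{h=1}^H
Tr[\hat\Gamma_T(h;\theta)\hat\Gamma_T(0;\theta)^{-1}
\hat\Gamma_T(h;\theta)'\hat\Gamma_T(0;\theta)^{-1}]
=\hat c_T(\theta)'\hat V_T(\theta)^{-1}\hat c_T(\theta).
\end{equation}
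The estimator $\hat\theta_T$ is a measurable minimizer of $L_T$ over $\Theta$, and
the test statistic is $\hat\xi_T(H)=TL_T(\hat\theta_T)$.\footnote{We set
$L_T=+\infty$ where $\hat V_T$ is singular. The proof applies equally to a
minimizer up to $o_p(1/T)$.}

\subsection{Regularity Conditions}

\nin{\bf Assumption 1:}

i) $\Theta\times C$ is compact, with $\tau_0$ in its interior.

ii) Each process $(Y_{T,t})_t$ is strictly stationary, and the null process is
ergodic.

iii) The variance matrix $\Sigma$ of $a(u_t)$ exists and is invertible.

iv) The function $a[g^*(\tilde y;\tau)]$ is measurable in $\tilde y$. As a
function of $\tau$, it is continuous on $\Theta\times C$ and continuously
differentiable in the interior.

\medskip
Fix a closed ball $N$ centered at $\tau_0$ in the interior of $\Theta\times C$,
and put
$$\|\varphi\|=\sup_{\Theta\times C}|\varphi|
+\sup_N|\partial\varphi/\partial\tau'| .$$
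With this norm, the functions that are continuous on $\Theta\times C$ and
continuously differentiable on $N$ form a separable Banach space $\mathbb B$, in
which multiplication is continuous. We use the same symbol for vector-valued and
matrix-valued functions. Let $m_{T,t}\in\mathbb B$ list the entries of $v_{T,t}$
and of $v_{T,t}v_{T,t-h}'$, $h=0,\ldots,H$. Let $\mathcal B_T$ be the Lipschitz
coefficient of $m_{T,1}$ on $\Theta\times C$.

\medskip
\nin{\bf Assumption 2:}

i) For each fixed $n$, $(v_{T,1},\ldots,v_{T,n})\tod(v_{0,1},\ldots,v_{0,n})$ in
$\mathbb B^n$.

ii) The variables $\mathcal B_T$ are uniformly integrable.

\medskip
Part i) involves only a fixed number of observations, and no rate. It holds if the
finite-dimensional distributions of $(Y_{T,t})_t$ converge to those of the null
process in total variation. It also holds if they converge weakly and $a\circ g^*$
and its $\tau$-derivative are continuous in $(\tilde y,\tau)$.

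Proposition~1 will show that $c_0$ belongs to $\mathbb B$. We may therefore define
$$D=\frac{\partial c_0(\tau_0)}{\partial\theta'},\qquad
G=\frac{\partial c_0(\tau_0)}{\partial\gamma'} .$$

\nin{\bf Assumption 3:} The only solution of $c_0(\theta)=0$ in $\Theta$ is
$\theta_0$, and $D$ has rank $\dim\theta<K^2H$.

\medskip
\nin{\bf Example 1: Causal-Noncausal VAR and MAR Models}

\nin Let $g^*(\tilde Y_t;\tau)=A(L;\tau)Y_t$, where the matrix lag polynomial $A$
is smooth in $\tau$ and $\det A(z;\tau_0)\ne0$ for $|z|=1$. Let $a$ be polynomial
of degree $k$, with $E|u_t|^{2k}<\infty$. Then
$A(z;\tau_T)^{-1}\to A(z;\tau_0)^{-1}$ uniformly on an annulus around the unit
circle. By Cauchy's estimates the two-sided moving average coefficients converge
in $\ell^1$, so $Y_{T,t}\to Y_{0,t}$ in $L^{2k}$. This gives Assumption~2~i). It
also gives 2~ii), since $\mathcal B_T$ is at most a constant times
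$1+\sum_{j=0}^{p+H}|Y_{T,1-j}|^{2k}$.

\section{Asymptotic Behavior of the Sample Autocovariances}

Besides elementary facts on weak convergence, we use two textbook results.

\medskip
\nin{\it Mean ergodic theorem} [Mourier (1953)]. If $(x_t)$ is a stationary
ergodic sequence in a separable Banach space and $E\|x_1\|<\infty$, then
$E\|n^{-1}\sum_{t=1}^n x_t-Ex_1\|\to0$. (This reduces to the scalar theorem on
approximating $x_t$ in $L^1$ by a finitely valued function of $x_t$.)

\medskip
\nin{\it CLT for $H$-dependent sequences} [Brockwell and Davis (1991),
Theorem~6.4.2, with the Cram\'er-Wold device]. If $(\zeta_t)$ is a strictly
stationary, $H$-dependent, serially uncorrelated sequence of vectors with mean
zero and finite variance $V$, then $T^{-1/2}\sum_{t=1}^T\zeta_t\tod N(0,V)$.

\subsection{The LLN by Blocking}

\nin{\bf Proposition 1:} Under Assumptions 1 and 2, for $h=0,\ldots,H$, we have
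$\Gamma_0(h;\cdot)\in\mathbb B$ and
$$\|\hat\Gamma_T(h;\cdot)-\Gamma_0(h;\cdot)\|\stackrel{p}{\rightarrow}0,\qquad
\|\Gamma_T(h;\cdot)-\Gamma_0(h;\cdot)\|\to0 .$$

\nin{\it Proof:} For some constant $\kappa$,
$\|m_{T,1}\|\le|m_{T,1}(\tau_T)|+\kappa\mathcal B_T$. Since
$v_{T,t}(\tau_T)=a(u_t)$, the first term is integrable and its law does not depend
on $T$. Hence the $\|m_{T,1}\|$ are uniformly integrable. By Assumption~2~i),
$(m_{T,1},\ldots,m_{T,n})\tod(m_{0,1},\ldots,m_{0,n})$. Convergence in
distribution and uniform integrability give an integrable limit and convergence of
means. Therefore $M=Em_{0,1}$ exists in $\mathbb B$ and, for each fixed $n$,
$$\epsilon_T(n)\equiv E\Big\|\frac1n\sum_{t=1}^n m_{T,t}-M\Big\|
\longrightarrow \epsilon_0(n).$$
Cut $1,\ldots,T$ into blocks of length $n$ and fewer than $n$ remaining terms. By
stationarity and the triangle inequality,
$$\epsilon_T(T)\le \epsilon_T(n)+\frac nT\,\epsilon_T(1).$$
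Thus $\limsup_T\epsilon_T(T)\le\epsilon_0(n)$ for every $n$, and
$\epsilon_0(n)\to0$ by the mean ergodic theorem. So $\epsilon_T(T)\to0$. In
$\mathbb B$, the average $T^{-1}\sum_{t=1}^Tm_{T,t}$ then tends to $M$ in
probability, and its mean $Em_{T,1}$ tends to $M$. Finally, $\hat\Gamma_T$,
$\Gamma_T$ and $\Gamma_0$ are the same polynomial function of this average, of its
mean, and of $M$, respectively. \hfill QED

\subsection{The CLT at the True Parameter}

\nin{\bf Proposition 2:} Under Assumption 1,
$\sqrt T\,\hat c_T(\tau_T)\tod N(0,V)$, where $V=Id_H\otimes\Sigma\otimes\Sigma$.

\medskip
\nin{\it Proof:} Let $b=Ea(u_t)$ and $w_t=a(u_t)-b$. By (\ref{model}) and
(\ref{acov}),
$$\hat\Gamma_T(h;\tau_T)=\frac1T\sum_{t=1}^Tw_tw_{t-h}'-\bar w_T\bar w_T'
+\frac bT\sum_{t=1}^T(w_{t-h}-w_t)' .$$
The last two terms are $O_p(1/T)$, because $\bar w_T=O_p(T^{-1/2})$ and the last
sum telescopes. Let $\zeta_t$ stack $vec(w_tw_{t-h}')=w_{t-h}\otimes w_t$ over
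$h=1,\ldots,H$. This sequence is stationary and $H$-dependent. As $w_t$ is
centered and independent of the earlier $w$'s, the $\zeta_t$ are square
integrable, centered and serially uncorrelated. The $(h,k)$ block of their
variance is $E[w_{t-h}w_{t-k}']\otimes\Sigma$, so this variance is $V$. The CLT
for $H$-dependent sequences applies. \hfill QED

\section{Asymptotic Distribution of the Test Statistic}

\subsection{The Non-Central Chi-Square Limit}

Define
$$X_T=\sqrt T\,\hat c_T(\theta_0),\qquad \delta=-(D\mu+G\nu),\qquad
\Pi=V^{-1}-V^{-1}D(D'V^{-1}D)^{-1}D'V^{-1}.$$

\nin{\bf Proposition 3:} Under Assumptions 1 to 3 and the local alternatives
(\ref{model}):

i) $\hat\theta_T\stackrel{p}{\rightarrow}\theta_0$;

ii) $\sqrt T\,c_T(\theta_0)\to\delta$ and $X_T\tod N(\delta,V)$;

iii) $\hat\xi_T(H)=X_T'\Pi X_T+o_p(1)\tod\chi^2(K^2H-\dim\theta,\lambda)$, with
$\lambda=\delta'\Pi\delta$.

\medskip
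\nin{\it Proof:} Replacing $a$ by $\Sigma^{-1/2}a$ preserves $L_T$ and the
assumptions, and multiplies $\hat c_T$, $c_T$, $D$ and $G$ on the left by
$V^{-1/2}$. We may thus take $\Sigma=Id$, so that $V=Id$ and $\Pi=P(D)$.

\smallskip
i) By Proposition~1, the eigenvalues of $\hat V_T(\theta)$ are $O_p(1)$ uniformly
in $\theta$, while $\hat V_T(\theta_0)\stackrel{p}{\rightarrow}Id$ and
$\hat c_T(\theta_0)\stackrel{p}{\rightarrow}0$. From (\ref{crit}),
$$|\hat c_T(\hat\theta_T)|^2\le O_p(1)\,L_T(\hat\theta_T)
\le O_p(1)\,L_T(\theta_0)=o_p(1).$$
Uniform convergence gives $c_0(\hat\theta_T)\stackrel{p}{\rightarrow}0$. The claim
follows, because $c_0$ is continuous on the compact set $\Theta$ and vanishes only
at $\theta_0$.

\smallskip
ii) Let $\tilde\tau_T\stackrel{p}{\rightarrow}\tau_0$ be arbitrary. With
probability tending to one it lies in $N$, and then
\begin{equation}\label{mv}
\hat c_T(\tilde\tau_T)=\hat c_T(\tau_0)+J_T\,(\tilde\tau_T-\tau_0),\qquad
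J_T=\int_0^1\frac{\partial\hat c_T}{\partial\tau'}
\big(\tau_0+s(\tilde\tau_T-\tau_0)\big)\,ds .
\end{equation}
By Proposition~1 and the continuity of $\partial c_0/\partial\tau'$, we have
$J_T\stackrel{p}{\rightarrow}(D,G)$. The choice $\tilde\tau_T=\tau_T$ gives
$X_T=\sqrt T\,\hat c_T(\tau_T)+\delta+o_p(1)$, and Proposition~2 yields the limit
of $X_T$. The same identity for $c_T$, which vanishes at $\tau_T$, gives
$\sqrt T\,c_T(\theta_0)\to\delta$.

\smallskip
iii) Let $\tilde\theta_T\stackrel{p}{\rightarrow}\theta_0$ be arbitrary. Then
$\hat V_T(\tilde\theta_T)\stackrel{p}{\rightarrow}Id$ by Proposition~1. Hence
(\ref{crit}) and (\ref{mv}) give, with probability tending to one,
\begin{equation}\label{key}
TL_T(\tilde\theta_T)=(1+o_p(1))\,
\big|X_T+D_T\sqrt T(\tilde\theta_T-\theta_0)\big|^2,\qquad
D_T\stackrel{p}{\rightarrow}D,
\end{equation}
where $D_T$ is the $\theta$-block of $J_T$. We apply this twice.

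{\it Lower bound.} Take $\tilde\theta_T=\hat\theta_T$. Since $D$ has full column
rank, so does $D_T$ with probability tending to one, and
$P(D_T)\stackrel{p}{\rightarrow}\Pi$. For every vector $s$, however large,
$|X_T+D_Ts|\ge|P(D_T)X_T|$. As $X_T=O_p(1)$,
$$\hat\xi_T(H)\ge(1+o_p(1))\,|P(D_T)X_T|^2=|\Pi X_T|^2+o_p(1).$$

{\it Upper bound.} Take $\tilde\theta_T=\theta_0-(D'D)^{-1}D'X_T/\sqrt T$. It
tends to $\theta_0$ in probability, so it lies in $\Theta$ with probability
tending to one. Then
$$\hat\xi_T(H)\le TL_T(\tilde\theta_T)
=(1+o_p(1))\,|X_T-D_T(D'D)^{-1}D'X_T|^2=|\Pi X_T|^2+o_p(1).$$

The two bounds prove the expansion. By ii), the limit is $|\Pi X|^2$ with
$X\sim N(\delta,Id)$. Since $\Pi$ is an orthogonal projector of rank
$K^2H-\dim\theta$, this variable has the stated distribution. \hfill QED

\medskip
\nin{\bf Remark 1:} The case $\mu=0$, $\nu=0$ gives the null distribution. When
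there is no parameter $\theta$, equation (\ref{crit}) and part ii) give the limit
$\chi^2(K^2H,\delta'V^{-1}\delta)$. This is the result for the nonlinear serial
dependence (NLSD) test in JMN, Appendix~B.6.

\subsection{Local Power}

Let $r=K^2H-\dim\theta$, and let $Q$ be the Marcum function, so that
$Q_{r/2}(\sqrt\lambda,\sqrt x)=\Pr[\chi^2(r,\lambda)>x]$.

\medskip
\nin{\bf Corollary 1:} Under Assumptions 1 to 3, the rejection probability of the
test at level $\alpha\in(0,1)$ tends to
$$Q_{r/2}\Big(\sqrt\lambda,\sqrt{\chi^2_{1-\alpha}(r)}\Big),\qquad
\lambda=\nu'G'\Pi G\nu .$$
This limit is free of $\mu$ and strictly increasing in $\lambda$.\footnote{The
word ``decreasing'' after Corollary~1 of JMN is a slip.} It exceeds $\alpha$ if
and only if $G\nu$ lies outside the column space of $D$.

\medskip
\nin{\it Proof:} The limit law in Proposition~3 is continuous. The matrix $\Pi$ is
positive semi-definite, and its kernel is the column space of $D$. For
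monotonicity, write $\chi^2(r,\lambda)$ as $(Z+\sqrt\lambda)^2$, with $Z$ standard
normal, plus an independent $\chi^2(r-1)$. For $x>0$,
$\Pr[|Z+\sqrt\lambda|>x]$ is strictly increasing in $\lambda$. \hfill QED

\subsection{Relation to the Original Statement}

\nin{\it The drift.} JMN define their drift, in their equations (3.9) and (3.10),
as the coefficient of $1/\sqrt T$ in the theoretical autocovariances. By
Proposition~3~ii), this is our $\delta$. If their notation is read as
$c_0(\tau_T)$ instead of $c_T(\theta_0)$, the drift is $-\delta$, and $\lambda$ is
the same.

\medskip
\nin{\it The quadratic form.} Equation (3.13) of JMN has a superfluous factor $T$.
It also uses a separate matrix $\Pi(h)$ at each lag, built from the Jacobian at
that lag alone. For $H=1$ this is our $\Pi$. For $H>1$ the total rank would be
$H(K^2-\dim\theta)$, which contradicts the stated degrees of freedom. The lags
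share one parameter, and so require one projection, as in the discussion of $K=1$
in Gourieroux and Jasiak (2023).

\medskip
\nin{\bf Example 2: AR(1) against AR(2)}

\nin Let $y_t=\theta y_{t-1}+\gamma y_{t-2}+u_t$, with $a(u)=u$, $\Sigma=1$,
$H=2$, $\Theta\subset(-1,1)$ and $\theta_0\ne0$. Then
$v_{0,t}(\tau)=u_t-(\theta-\theta_0)y_{0,t-1}-\gamma y_{0,t-2}$, which gives
$D=-(1,\theta_0)'$ and $G=-(0,1)'$. Moreover,
$\Gamma_0(1;\theta)=(\theta_0-\theta)(1-\theta\theta_0)/(1-\theta_0^2)$ identifies
$\theta_0$. By Example~1 and Proposition~3, the limit is
$\chi^2(1,\nu^2/(1+\theta_0^2))$. The lag-by-lag formula gives $\Pi(1)=\Pi(2)=0$,
and would imply $\hat\xi_T(2)=o_p(1)$.

\medskip
\nin{\it The hypotheses.} Assumptions 1 and 3 follow from conditions 1 to 3 of
JMN, Appendix~B.1, their identification condition, and the existence of the
inverses in their formulas. We do not use the invertibility of $g^*$, near epoch
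dependence, or any of the CLT conditions of their Appendix~B.2.

Assumption~2 is not in their list. They rely tacitly on a condition like 2~i) when
they identify the limits of sample moments with expectations under the null. In
place of 2~ii), they only bound the means of the Lipschitz coefficients. The
Appendix shows that the conclusion can fail if either part of Assumption~2 is
omitted, even when all their listed conditions are kept. Note also that
Assumption~2 enters only through Proposition~1. The proof of Proposition~3 is
unchanged under any other conditions that yield this LLN.

\section{Conclusion}

The non-central $\chi^2$ limit of the GCov statistic rests on three facts. The
sample autocovariances and their first derivatives obey a uniform LLN. At the true
parameter they are the autocovariances of an i.i.d.\ sequence. Minimizing over
$\theta$ removes their component in the column space of the Jacobian. The drift is
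supplied by the same first-order identity that handles estimation, so local
alternatives require no CLT beyond the one used under the null.

\bigskip
\begin{center}REFERENCES\end{center}
{\small\setlength{\parskip}{3pt}

\nin Alegre, J. and J.C. Escanciano (2023): ``Robust Minimum Distance Inference in
Structural Models'', arXiv:2310.05761.

\nin Box, G. and D. Pierce (1970): ``Distribution of Residual Autocorrelations in
Autoregressive-Integrated Moving Average Time Series Models'', JASA, 65,
1509--1526.

\nin Brockwell, P. and R. Davis (1991): ``Time Series: Theory and Methods'', 2nd
ed., Springer.

\nin Chernoff, H. (1954): ``On the Distribution of the Likelihood Ratio'', Annals
of Mathematical Statistics, 25, 573--578.

\nin Chow, C.P. and H. Kasahara (2026): ``When Is GMM Actually LATE? Weighting
Matrices and Causal Interpretation in Overidentified IV'', arXiv:2604.07131.

\nin Gourieroux, C. and J. Jasiak (2023): ``Generalized Covariance Estimator'',
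Journal of Business and Economic Statistics, 41, 1315--1327; arXiv:2107.06979.

\nin Jasiak, J. and A. Manafi Neyazi (2023): ``GCov-Based Portmanteau Test'',
arXiv:2312.05373. Numbering refers to the version of November 2025.

\nin Jasiak, J. and A. Manafi Neyazi (2026): ``Generalized Covariance Online
Estimator and Sample Split Inference'', arXiv:2612.10038.

\nin Mourier, E. (1953): ``\'El\'ements al\'eatoires dans un espace de Banach'',
Annales de l'Institut Henri Poincar\'e, 13, 161--244.

\nin Newey, W. (1985): ``Generalized Method of Moments Specification Testing'',
Journal of Econometrics, 29, 229--256.

\nin Pakes, A. and D. Pollard (1989): ``Simulation and the Asymptotics of
Optimization Estimators'', Econometrica, 57, 1027--1057.

\nin Pollard, D. (1980): ``The Minimum Distance Method of Testing'', Metrika, 27,
43--70.

\nin Shapiro, A. (1986): ``Asymptotic Theory of Overparameterized Structural
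Models'', JASA, 81, 142--149.

}

\bigskip
\begin{center}
{\bf Appendix}

{\bf Neither Part of Assumption 2 Can Be Omitted}
\end{center}

\nin{\bf A.1 Two Models}

Let $Y_t=(x_t,z_t)$ and $u_t=(e_t,\eta_t)$, where $e_t$ is uniform with mean 0 and
variance 1, and $\eta_t$ is uniform on $(0,1)$ and independent of $e_t$. Take
$a(u_t)=e_t$, $H=2$, $\Theta=C=[-1/4,1/4]$, $\theta_0=\mu=0$, $\nu=1$, and
$$g^*(\tilde Y_t;\theta,\gamma)=
\big(x_t-\theta x_{t-1}-q(z_t)\sin(\theta z_t)\,x_{t-2},\ F_\gamma(z_t)\big).$$
Here $F_0=\Phi$ is the standard normal c.d.f. The function $q$, and $F_\gamma$ for
$\gamma\ne0$, are given by either

\smallskip
(a) $q(z)=1$ and $F_\gamma(z)=(1-|\gamma|)\Phi(z)+|\gamma|\Phi(z-1/\gamma)$, or

(b) $q(z)=1/(1+|z|)$ and $F_\gamma(z)=\Phi(z-1/\gamma)$.

\smallskip
\nin In both models $g^*$ is invertible in $Y_t$, and $(\theta,\gamma)$ is
identifiable. Under $\tau_T$ the observations are i.i.d., with $x_t=e_t$ and with
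$z_t$ independent of $e_t$ and of c.d.f.\ $F_{1/\sqrt T}$.

The transformed residuals, to which JMN apply their smoothness and dependence
conditions, are bounded, smooth in $\tau$, and functions of three consecutive
observations. The coefficient $\mathcal B_T$ is at most a constant times
$1+\sum_{j=0}^2q(z_{1-j})|z_{1-j}|$, whose mean is bounded in $T$. At $\tau_0$ the
transformed residual is $e_t$, so the conditional variance and Lindeberg
conditions are met. Thus all the conditions listed in JMN, Appendices B.1 and B.2,
hold. Under the null $z_t$ is symmetric, so $c_0(\tau)=(-\theta,0)'$, and
Assumptions 1 and 3 hold as well.

Model (a) satisfies Assumption~2~i), by convergence in total variation. Model (b)
satisfies Assumption~2~ii), because $\mathcal B_T$ is bounded.

\medskip
\nin{\bf A.2 Failure of the Chi-Square Limit}

\medskip
\nin{\bf Proposition A1:} In both models, there is no $\lambda\ge0$ such that
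$\hat\xi_T(2)\tod\chi^2(1,\lambda)$.

\medskip
\nin{\it Proof:} Fix $s$, and put $\theta=s/\sqrt T$ and
$S_t=q(z_t)\sin(\theta z_t)$. In both models, $ES_t^2\to0$ and
$\sqrt T\,ES_t\to\sin s$. Indeed, in (a), $ES_t^2\le s^2/T+T^{-1/2}$ and
$\sqrt T\,ES_t=\exp(-s^2/(2T))\sin s$. In (b), $|\sqrt T S_t|\le|s|$ and
$z_t/\sqrt T\stackrel{p}{\rightarrow}1$.

The residual $v_t=e_t-\theta e_{t-1}-S_te_{t-2}$ satisfies
$$Ev_t=0,\qquad Ev_tv_{t-1}=-\theta(1-ES_t),\qquad Ev_tv_{t-2}=-ES_t .$$
For $h=0,1,2$, the differences $v_tv_{t-h}-e_te_{t-h}$ are 4-dependent, with
second moments tending to zero. Their centered sums are therefore $o_p(\sqrt T)$.
Also $\bar v_T=O_p(T^{-1/2})$. By Proposition~2, jointly for finitely many $s$,
$$TL_T(s/\sqrt T)\tod(Z_1-s)^2+(Z_2-\sin s)^2,$$
where $Z_1,Z_2$ are independent standard normal variables.

The statistic $\hat\xi_T(2)$ is at most the minimum of the left side over any
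finite set of $s$. Let these sets increase to $\pi/2+\pi\mathbb Z$. This lattice
contains a point within $\pi$ of $Z_1$ at which $\sin s=\pm1$ has the sign of
$Z_2$. Since $36-\pi^2>25$, we get, for every $\lambda\ge0$,
\begin{align*}
\limsup_T\Pr[\hat\xi_T(2)\ge36]&\le\Pr[\pi^2+(|Z_2|-1)^2\ge36]\\
&<\Pr[|Z_2|\ge6]\le\Pr[\chi^2(1,\lambda)\ge36].
\end{align*}
\hfill QED

\end{document}
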